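\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\nabla\!f}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Accelerated Optimization of Strongly Convex Functions\\ from Gradient Directions Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Robust Momentum Method pays for tolerance to relative gradient noise with a slower rate. This work asks how much of that price is necessary when the noise rescales the gradient adversarially but does not turn it. For smooth strongly convex functions with known condition ratio $\kappa\ge16$ and a known bound on the initial error, we construct a momentum method that reads one gradient \emph{direction} per iteration and still satisfies Nesterov's bound $(1-1/\sqrt\kappa)^k$ on the objective error. It uses no function values and no line search. However large the rescaling, it needs at most twice as many iterations per digit as an optimal method with exact gradients. When the scale factors lie within $1\pm\delta$ for a known $\delta\le1/33$, adding a scalar projection to the Robust Momentum Method gives the nearly optimal rate $1-(1-17\delta)/\sqrt\kappa$. Both algorithms are nonlinear. We prove that linear time-invariant methods of any order cannot match them: stability at a fixed $\delta>0$ forces a noise-free rate no better than $1-O(\kappa^{-1/2-c})$, where $c>0$ depends on $\delta$.
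\end{abstract}

\section{Introduction}

We study first-order methods for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is $m$-strongly convex with $L$-Lipschitz gradient. Write $x_\star$ for the minimizer, $f_\star$ for the minimum, and $\kappa:=L/m$. Nesterov's Fast Gradient Method (FGM)~\cite{nesterov} starts from $x_{-1}=x_0$ and iterates
\[
y_k=x_k+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac1L\df(y_k).
\]
Its classical guarantee is
\begin{equation}\label{eq:nesterov}
f(x_k)-f_\star\le\bigl(1-\tfrac1{\sqrt\kappa}\bigr)^k\Bigl(f(x_0)-f_\star+\tfrac m2\norm{x_0-x_\star}^2\Bigr),
\end{equation}
so the distance to $x_\star$ decays at the rate $\rho=(1-1/\sqrt\kappa)^{1/2}$. The Triple Momentum Method~\cite{tmm} has rate $\rho=1-1/\sqrt\kappa$, and no deterministic first-order method has a better dimension-independent rate~\cite{drori}.

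These methods are sensitive to relative noise, meaning a gradient error of norm at most $\delta\norm{\df(y_k)}$; see~\cite{lessard}. Cyrus, Hu, Van Scoy, and Lessard~\cite{rmm} introduced the Robust Momentum Method (RMM), whose single parameter exchanges speed for noise tolerance. Its fastest tuning is the Triple Momentum Method. Its most robust tuning, which tolerates every $\delta<1$, is the Gradient Method, with rate $1-1/\kappa$. The simulations in~\cite{rmm} illustrate this tradeoff using an error that is a multiple of the gradient. We call such noise \emph{collinear}. The algorithm then receives
\begin{equation}\label{eq:noise}
\hat g_k=\theta_k\df(y_k),\qquad |\theta_k-1|\le\delta<1,
\end{equation}
and we allow an adversary to choose each $\theta_k$ knowing the whole history. As $\delta\to1$, the ratio between the largest and smallest possible gradient norms becomes unbounded, and essentially only the direction remains.

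For relative noise of arbitrary direction, the guarantees of order $\sqrt\kappa$ in~\cite{gannot,kornilov,vasin25} require $\delta$ to shrink as $\kappa$ grows. A recent lower bound~\cite{vasin26} shows that a fixed $\delta$ degrades the accelerated rate, using errors that turn the gradient. Acceleration is known to survive large multiplicative noise that is unbiased~\cite{gupta}, which \eqref{eq:noise} need not be. Normalized gradient steps with geometrically decreasing lengths~\cite{goffin} are unaffected by~\eqref{eq:noise}, but their guarantee is of order $\kappa$ iterations per digit. There is also an accelerated coordinate method that uses only comparisons of function values~\cite{lobanov}, at the cost of a line search in each iteration. We know of no earlier method that needs only $O(\sqrt\kappa)$ oracle calls per digit under~\eqref{eq:noise} with $\delta$ fixed, or from gradient directions alone.

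In this work we determine the best rate under~\eqref{eq:noise}, for $\kappa\ge16$, to within a factor of two in the number of iterations.
\begin{itemize}
\item Given a bound on the initial error, the guarantee~\eqref{eq:nesterov} can be obtained from gradient directions alone (Section~\ref{sec:main}). The resulting rate does not depend on $\delta$.
\item Every linear time-invariant method that tolerates a fixed $\delta>0$ loses a power of $\kappa$ (Section~\ref{sec:control}). This includes every tuning of the RMM.
\item For small $\delta$, a nonlinear modification of the RMM is optimal up to a factor $1+O(\delta)$ (Section~\ref{sec:small}).
\end{itemize}

\paragraph{Notation.}
We write $\mathcal F(m,L)$ for the class of functions allowed in~\eqref{eq:problem}, with $0<m<L$. A method \emph{has rate $\rho$ at noise level $\delta$} if $\norm{x_k-x_\star}\le c\,\rho^k\norm{x_0-x_\star}$ for all $k$, all dimensions, all $f\in\mathcal F(m,L)$, and all noise sequences~\eqref{eq:noise}, with $c$ depending only on $\kappa$ and $\delta$. The method may use $m$, $L$, and $\delta$.

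\section{Main result}\label{sec:main}

\subsection{Directional Momentum Method}

The algorithm keeps the momentum step of the FGM and replaces the unknown length $\norm{\df(y_k)}/L$ by a computed one. Let $\sigma:=1/\sqrt\kappa$, choose $E_0>0$, and set $E_k:=(1-\sigma)^kE_0$. Starting from $x_{-1}=x_0$, iterate
\begin{subequations}\label{eq:algo}
\begin{align}
y_k&=x_k+\tfrac{1-\sigma}{1+\sigma}(x_k-x_{k-1}),\\
x_{k+1}&=y_k-t_kd_k,\qquad d_k:=\df(y_k)/\norm{\df(y_k)},
\end{align}
\end{subequations}
with the step length
\begin{equation}\label{eq:step}
t_k=\tfrac12\Bigl(b_k+\sqrt{b_k^2+4\sigma E_k/L}\,\Bigr),\qquad b_k:=d_k^\tp(y_k-x_k).
\end{equation}
If $\df(y_k)=0$, the minimizer has been found and all later iterates are set to $y_k$.

\begin{thm}\label{thm:main}
Let $f\in\mathcal F(m,L)$ with $\kappa\ge16$, and let $E_0\ge f(x_0)-f_\star+\frac m2\norm{x_0-x_\star}^2$. Then the Directional Momentum Method \eqref{eq:algo}--\eqref{eq:step} satisfies
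\[
f(x_k)-f_\star\le\bigl(1-\tfrac1{\sqrt\kappa}\bigr)^kE_0\qquad\text{for all }k\ge0.
\]
\end{thm}

When $\kappa<16$, the theorem applies after increasing $L$ to $16m$. There are two convenient choices of $E_0$.
\begin{itemize}
\item Under~\eqref{eq:noise}, the first measurement supplies $E_0=\norm{\hat g_0}^2/((1-\delta)^2m)$. This is valid because $f(x_0)-f_\star$ and $\frac m2\norm{x_0-x_\star}^2$ are each at most $\norm{\df(x_0)}^2/(2m)$. It gives
\[
\norm{x_k-x_\star}\le\sqrt2\,\kappa\,\tfrac{1+\delta}{1-\delta}\,\bigl(1-\tfrac1{\sqrt\kappa}\bigr)^{k/2}\norm{x_0-x_\star},
\]
so the noise level enters only the constant.
\item If a radius $R\ge\norm{x_0-x_\star}$ is known, take $E_0=LR^2$. The iteration then uses only $\kappa$, $R$, and the directions $d_k$. In particular, it produces the same iterates on $\varphi\circ f$ for every differentiable $\varphi$ with $\varphi'>0$, even if this composition is not convex.
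\end{itemize}

The length~\eqref{eq:step} is the positive solution of $t_k(t_k-b_k)=\sigma E_k/L$, or equivalently
\begin{equation}\label{eq:work}
L\,t_k\,d_k^\tp(x_k-x_{k+1})=\sigma E_k.
\end{equation}
Thus the surrogate gradient $Lt_kd_k$ does a prescribed amount of work in each iteration. The correction is small when the momentum points downhill. When the momentum points uphill, the correction cancels its uphill component. Prescribing a linearized decrease is in the spirit of Polyak's stepsize~\cite{polyak}, although that rule needs the gradient norm.

\subsection{Convergence rate proof}

We use the usual Lyapunov function of the FGM. It need not contract along~\eqref{eq:algo}, but we show that it never rises above $E_k$. By translating and scaling, assume $x_\star=0$, $f_\star=0$, and $L=1$, so that $m=\sigma^2$ and $\sigma\le\frac14$. It suffices to consider iterations at which $\df(y_k)\ne0$.

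The first lemma holds for any sequence of unit vectors $d_k$.

\begin{lem}\label{lem:momentum}
For all $k\ge0$, we have $\frac12\norm{y_k-x_k}^2\le\frac{1-\sigma}3E_k$ and $t_k^2\le E_k$.
\end{lem}

\begin{proof}
The first bound holds at $k=0$. Suppose it holds at $k$. Expanding the square of $y_k-x_k=(x_{k+1}-x_k)+t_kd_k$ and using~\eqref{eq:work},
\[
\norm{x_{k+1}-x_k}^2+t_k^2=\norm{y_k-x_k}^2+2\sigma E_k\le\tfrac23(1+2\sigma)E_k.
\]
The right side is at most $E_k$, which bounds $t_k^2$. Since $1+2\sigma\le(1+\sigma)^2$, we also get
\[
\tfrac12\norm{y_{k+1}-x_{k+1}}^2\le\tfrac{(1-\sigma)^2}{(1+\sigma)^2}\cdot\tfrac{1+2\sigma}3E_k\le\tfrac{1-\sigma}3E_{k+1}.\qedhere
\]
\end{proof}

The second lemma is purely algebraic. The number $\mu$ will encode the unknown gradient norm, so it is essential that every $\mu>0$ is allowed.

\begin{lem}\label{lem:algebra}
Let $0<\sigma\le\frac14$, $\mu>0$, $S\in\R$, and $Y,Z\in\R^n$. Put $\Delta:=Y-Z$ and $W:=Z+\sigma\Delta$. Suppose that $\norm Z^2\le1-\sigma^2$, $\norm\Delta^2\le\frac13$, and
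\begin{equation}\label{eq:Sbounds}
\norm Y^2-\frac\sigma\mu\;\le\;S\;\le\;1-\norm Z^2-\frac{\sigma^2}\mu-\sigma^2\norm\Delta^2.
\end{equation}
Then $\Gamma:=(1-\mu)S+\norm W^2-\mu\norm Y^2$ satisfies $\Gamma\le(1-\sigma)^2$.
\end{lem}

\begin{proof}
Let $\bar S(\mu)$ be the right side of~\eqref{eq:Sbounds}. Expanding $Y=Z+\Delta$ and $W=Z+\sigma\Delta$ gives, for every $\mu>0$, the identity
\begin{multline}\label{eq:identity}
(1-\mu)\bar S(\mu)+\norm W^2-\mu\norm Y^2\\
=(1-\sigma)^2-\Bigl[\frac{(\mu-\sigma)^2}\mu+2(\mu-\sigma)Z^\tp\Delta+\mu(1-\sigma^2)\norm\Delta^2\Bigr].
\end{multline}
The bracket is nonnegative because $|Z^\tp\Delta|\le\sqrt{1-\sigma^2}\,\norm\Delta$. This proves the lemma for $\mu\le1$. Evaluating the identity at $\mu=1$ also shows that $\norm W^2-\norm Y^2\le(1-\sigma)^2$.

Now let $\mu>1$ and $\chi:=\sqrt2\,\norm Y$. The lower bound in~\eqref{eq:Sbounds} gives
\[
\Gamma\le\norm W^2-\norm Y^2+(\mu-1)\bigl(\sigma/\mu-\chi^2\bigr).
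\]
If $\chi^2\ge\sigma$, the last term is negative and we are done. Otherwise, we bound that term by $(\sqrt\sigma-\chi)^2$, using $\sigma/\mu+\mu\chi^2\ge2\sqrt\sigma\chi$. With $r:=\norm{W-Y}=(1-\sigma)\norm\Delta$, we obtain
\[
\Gamma\le r^2+\sqrt2\,r\chi+(\sqrt\sigma-\chi)^2\le r^2+\max\bigl\{\sigma,\sqrt{2\sigma}\,r\bigr\},
\]
since the middle expression is convex in $\chi\in[0,\sqrt\sigma]$. Finally, $r^2\le\frac13(1-\sigma)^2$ and $\sigma\le\frac23(1-\sigma)^2$, so the right side is at most $(1-\sigma)^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Define
\[
z_k:=\sigma^{-1}\bigl(x_k-(1-\sigma)x_{k-1}\bigr),\qquad V_k:=f(x_k)+\tfrac m2\norm{z_k}^2.
\]
We prove $V_k\le E_k$ by induction. The case $k=0$ is the hypothesis on $E_0$, since $z_0=x_0$.

Suppose $V_k\le E_k$. Let $X,Y,Z$ be the vectors $x_k,y_k,z_k$ multiplied by $\sqrt{m/(2E_k)}$, and define $\Delta$ and $W$ as in Lemma~\ref{lem:algebra}. The definitions give $x_k-y_k=\sigma(y_k-z_k)$. Together with Lemma~\ref{lem:momentum}, this yields
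\[
X-Z=(1+\sigma)\Delta,\qquad \norm\Delta^2=\frac{\norm{y_k-x_k}^2}{2E_k}\le\frac{1-\sigma}3.
\]
In particular, $\norm{X-Z}^2\le\frac{1+\sigma}3\le\frac5{12}$. Strong convexity and $V_k\le E_k$ imply $\norm X^2+\norm Z^2\le1$. If $\norm Z^2$ exceeded $\frac{15}{16}$, then $\norm X<\frac14$ and $\norm{X-Z}>0.7$, a contradiction. Hence $\norm Z^2\le1-\sigma^2$.

Put $u:=t_kd_k$, and define $\mu>0$ and $S\in\R$ by
\[
\sigma u=\mu\df(y_k),\qquad E_kS=f(y_k)+\df(y_k)^\tp(x_{k+1}-y_k).
\]
Then $E_kS=f(y_k)-\sigma t_k^2/\mu$. Since $f(y_k)\ge E_k\norm Y^2$ and $t_k^2\le E_k$, the lower bound in~\eqref{eq:Sbounds} holds. Strong convexity at $y_k$ reads
\begin{equation}\label{eq:sc}
f(x)\ge E_kS+\tfrac\sigma\mu\,u^\tp(x-x_{k+1})+\tfrac m2\norm{x-y_k}^2\qquad\text{for all }x.
\end{equation}
Taking $x=x_k$ and using~\eqref{eq:work} and $f(x_k)\le E_k(1-\norm Z^2)$ gives the upper bound in~\eqref{eq:Sbounds}. So Lemma~\ref{lem:algebra} applies. Taking $x=0$ in~\eqref{eq:sc} gives
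\begin{equation}\label{eq:star}
\sigma u^\tp x_{k+1}\ge\mu E_k\bigl(S+\norm Y^2\bigr).
\end{equation}

It remains to bound $V_{k+1}$. Smoothness gives $f(x_{k+1})\le E_kS+\frac12t_k^2$. Next,
\[
\sigma z_{k+1}+u=y_k-(1-\sigma)x_k=\sigma\bigl(z_k+\sigma(y_k-z_k)\bigr),
\]
and \eqref{eq:work} gives $\sigma u^\tp z_{k+1}=\sigma u^\tp x_{k+1}-\sigma(1-\sigma)E_k$. Taking squared norms in the last display, we find
\[
\tfrac m2\norm{z_{k+1}}^2=E_k\norm W^2-\sigma u^\tp x_{k+1}+\sigma(1-\sigma)E_k-\tfrac12t_k^2.
\]
Adding the bound on $f(x_{k+1})$ and applying \eqref{eq:star} and Lemma~\ref{lem:algebra}, we conclude that
\[
V_{k+1}\le E_k\bigl(\Gamma+\sigma(1-\sigma)\bigr)\le(1-\sigma)E_k=E_{k+1}.
\]
This completes the induction.\qed

\medskip
An exact gradient step corresponds to $\mu=\sigma$. In that case only the term in $\norm\Delta^2$ survives in the bracket of~\eqref{eq:identity}, and the standard analysis of the FGM discards it. Here this term completes the square, which is why no speed is lost relative to~\eqref{eq:nesterov}.

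\section{Limitations of linear control design}\label{sec:control}

The RMM was designed by shaping the frequency response of a linear system placed in feedback with the gradient. We now show that no such design is fully accelerated under~\eqref{eq:noise}, whatever its order. Consider
\begin{equation}\label{eq:lti}
\xi_{k+1}=A\xi_k+B\hat g_k,\qquad y_k=C\xi_k,
\end{equation}
where $(A,B,C)$ is a real single-input single-output system that may depend on $m$, $L$, and $\delta$. As usual, $A$ has an eigenvalue at $1$, so that minimizers other than the origin can be equilibria. On the scalar quadratic $f(y)=\frac\lambda2y^2$, the closed loop is
\begin{equation}\label{eq:loop}
\xi_{k+1}=(A+\lambda\theta_kBC)\,\xi_k.
\end{equation}

\begin{thm}\label{thm:lower}
For each $\delta\in(0,1)$ there are constants $K_\delta,c_\delta>0$ with the following property. Let $\rho\in(0,1)$, and suppose that a method~\eqref{eq:lti} of any order satisfies, for every $\lambda\in[m,L]$ and every $\xi_0$:
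\begin{enumerate}
\item if $\theta_k\equiv1$, the solution of~\eqref{eq:loop} is $O(\rho^k)$;
\item the solutions of~\eqref{eq:loop} are bounded, uniformly over all sequences with $|\theta_k-1|\le\delta$.
\end{enumerate}
Then $1-\rho\le K_\delta\,\kappa^{-1/2-c_\delta}$.
\end{thm}

The constants come from a compactness argument and are not explicit. The idea is that a faster method must resemble an undamped oscillator on some time scale, and a periodic gain can pump energy into that oscillator. We again take $L=1$.

\paragraph{Frequency-domain constraint.}
Let $G(z):=C(zI-A)^{-1}B$. We have
\[
1-\lambda G(z)=\det(zI-A-\lambda BC)/\det(zI-A).
\]
By Item~1, the numerator has no zeros in $|z|>\rho$. In this region, therefore, $G$ omits the interval $[1,1/m]$, and its poles are exactly the eigenvalues of $A$. It follows that the principal square root
\begin{equation}\label{eq:phi}
\phi(z):=\Bigl(\frac{1-mG(z)}{1-G(z)}\Bigr)^{1/2}
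\end{equation}
is analytic with positive real part on $|z|>\rho$. It is real on the real axis, with $\phi(1)=\sqrt m$ and $\phi(\infty)=1$. This transformation comes from gain margin theory~\cite{tannenbaum}, which was applied to optimization algorithms in~\cite{ugrinovskii}. Harnack's inequality, on the half-plane $\operatorname{Re}z>\rho$ and on the region $|z|>1$ respectively, gives
\begin{equation}\label{eq:harnack}
\phi(2-\rho)\le2\sqrt m,\qquad \phi(2)\ge\tfrac13.
\end{equation}
We will bound how quickly $\phi$ can grow between these two points.

\paragraph{Parametric resonance.}
The next lemma is a discrete version of the classical instability of a swing.

\begin{lem}\label{lem:swing}
For each $\delta\in(0,1)$ there are $\eta>0$, an integer $N$, and an $N$-periodic sequence $\theta_k\in\{1-\delta,1+\delta\}$ such that
\begin{equation}\label{eq:swing}
y_k-2y_{k-1}+y_{k-2}=-\eta\,\theta_ky_k
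\end{equation}
has a nonzero complex solution $y_k=\zeta_0^kY_k$, where $|\zeta_0|>1$ and $Y_k$ is $N$-periodic.
\end{lem}

\begin{proof}
Let $\omega_\pm:=\sqrt{1\pm\delta}$. Run $\ddot y=-\omega_+^2y$ for time $\pi/(2\omega_+)$, and then $\ddot y=-\omega_-^2y$ for time $\pi/(2\omega_-)$. The state $(y,\dot y)=(1,0)$ is sent to $(-\omega_+/\omega_-,0)$, so the transition matrix has spectral radius greater than one. Recursion~\eqref{eq:swing} is the implicit Euler scheme for this system with step $\sqrt\eta$. Round each of the two durations down to a whole number of steps, and let $N$ be the total. As $\eta\to0$, the $N$-step transition matrix converges to the continuous one. For small $\eta$ it thus has an eigenvalue $\zeta_0^N$ outside the unit circle, and a corresponding eigenvector gives the solution.
\end{proof}

To transfer this instability to~\eqref{eq:lti}, we replace the closed-loop matrices by their resolvents. The argument then requires no control of $G$ near the unit circle at high frequencies.

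\begin{lem}\label{lem:slope}
There is $\epsilon\in(0,\frac13]$, depending only on $\delta$, such that every method satisfying the hypotheses of Theorem~\ref{thm:lower} obeys
\[
\frac{h\,\phi'(1+h)}{\phi(1+h)}\le1-\epsilon\qquad\text{whenever }h>0\text{ and }\frac{\sqrt m}\epsilon\le\phi(1+h)\le\epsilon.
\]
\end{lem}

\begin{proof}
Suppose not. Then there are methods indexed by $i$, with parameters $m_i$, and points $h_i>0$ such that $a_i:=\phi_i(1+h_i)$ satisfies $a_i\to0$ and $m_i/a_i^2\to0$, while the functions
\[
\psi_i(s):=\phi_i(1+h_is)/a_i
\]
satisfy $\liminf\psi_i'(1)\ge1$. Each $\psi_i$ maps the open right half-plane into itself and fixes $1$. By Montel's theorem and the Schwarz lemma, $\psi_i(s)\to s$ locally uniformly. Take $\eta$, $N$, and $\theta_k$ from Lemma~\ref{lem:swing}, and set $\lambda_i:=\eta a_i^2$. For large $i$ we have $\lambda_i\in[m_i,1]$. Solving~\eqref{eq:phi} for $G$ gives
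\begin{equation}\label{eq:limit}
H_i(s):=\lambda_iG_i(1+h_is)=-\eta\,\frac{1-a_i^2\psi_i(s)^2}{\psi_i(s)^2-m_i/a_i^2}\;\longrightarrow\;H_\infty(s):=-\frac\eta{s^2},
\end{equation}
locally uniformly in the right half-plane.

For $|\zeta|>1$ and $\omega^N=1$, the point $s_\omega:=1-1/(\zeta\omega)$ lies in that half-plane. On the space of $N$-periodic sequences, let $\mathcal H_i(\zeta)$ be the linear map that multiplies each Fourier mode $(\omega^k)_k$ by $H_i(s_\omega)$, and let $\Theta$ be pointwise multiplication by $\theta_k$. Define
\[
D_i(\zeta):=\det\bigl(I-\mathcal H_i(\zeta)\Theta\bigr).
\]
Lemma~\ref{lem:swing} says that $D_\infty(\zeta_0)=0$. The function $D_\infty$ is not identically zero, since it tends to $\det(I+\eta\Theta)>0$ as $\zeta\to\infty$. By~\eqref{eq:limit} and Hurwitz's theorem, for large $i$ the function $D_i$ has a zero $\zeta$ near $\zeta_0$, with $|\zeta|>1$ and all values $H_i(s_\omega)$ finite.

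Fix such an $i$ and drop the index. Choose a periodic sequence $Y\ne0$ with $Y=\mathcal H(\zeta)\Theta Y$, and expand $\lambda\theta_kY_k=\sum_\omega U_\omega\omega^k$. The points $1+hs_\omega$ are not poles of $G$, hence not eigenvalues of $A$. We may therefore define
\[
\xi_k:=\sum_\omega\bigl((1+hs_\omega)I-A\bigr)^{-1}B\,U_\omega(\zeta\omega)^k.
\]
By construction, $C\xi_k=\zeta^kY_k$, which is unbounded, and
\[
(1+h)\xi_k-h\xi_{k-1}=M_k\xi_k,\qquad M_k:=A+\lambda\theta_kBC.
\]
By Item~2, all finite products of the matrices $A+\lambda(1\pm\delta)BC$, in any order, share a common bound. Hence
\[
\xi_k=h\bigl((1+h)I-M_k\bigr)^{-1}\xi_{k-1}=\sum_{j\ge0}\frac h{(1+h)^{j+1}}\,M_k^{\,j}\,\xi_{k-1}.
\]
The weights are positive and sum to one. Iterating, we see that $\xi_k$ is an average of such products applied to $\xi_0$. So $\xi_k$ is bounded, a contradiction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
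We show that $1-\rho\le(\sqrt m/\epsilon^2)^{1/(1-\epsilon)}$, which has the required form because $m=1/\kappa$. This is trivial if $\sqrt m\ge\epsilon^2$. Otherwise, \eqref{eq:harnack} provides an interval $[h_1,h_2]\subseteq[1-\rho,1]$ on which $\phi(1+h)$ passes from $\sqrt m/\epsilon$ to $\epsilon$ while staying between these values. Integrating the bound of Lemma~\ref{lem:slope} gives
\[
\epsilon^2/\sqrt m\le(h_2/h_1)^{1-\epsilon}\le(1-\rho)^{-(1-\epsilon)},
\]
as claimed.\qed

\section{Robustness to small collinear noise}\label{sec:small}

The Directional Momentum Method ignores the measured norm, which is wasteful when $\delta$ is small. In that regime we keep the RMM and modify its input. The true gradient is known to lie on the segment
\[
I_k:=\bigl\{s\hat g_k:\tfrac1{1+\delta}\le s\le\tfrac1{1-\delta}\bigr\}.
\]
Starting from $x_{-1}=x_0$ and $u_0=\hat g_0$, iterate
\begin{subequations}\label{eq:prmm}
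\begin{align}
y_k&=x_k+\gamma(x_k-x_{k-1}),\label{eq:prmm1}\\
u_k&=\operatorname{proj}_{I_k}\bigl(u_{k-1}+L(y_k-y_{k-1})\bigr)\qquad(k\ge1),\label{eq:proj}\\
x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\alpha u_k.\label{eq:prmm3}
\end{align}
\end{subequations}
Among all gradients consistent with the measurement, \eqref{eq:proj} selects the one that moves $y_k-u_k/L$ least from its previous value. The resulting dissipation resembles that of dry friction~\cite{adly} and gradient restarts~\cite{odonoghue}. Set
\[
\varepsilon:=\frac{2\delta}{1-\delta},\qquad m':=(1-6\varepsilon)m,\qquad \kappa':=\frac L{m'},\qquad \rho:=1-\frac{1-6\varepsilon}{\sqrt\kappa},
\]
and use the RMM parameters of~\cite{rmm} for $\kappa'$ and $\rho$:
\begin{equation}\label{eq:params}
\alpha=\frac{\kappa'(1-\rho)^2(1+\rho)}L,\qquad
\beta=\frac{\kappa'\rho^3}{\kappa'-1},\qquad
\gamma=\frac{\rho^3}{(\kappa'-1)(1-\rho)^2(1+\rho)}.
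\end{equation}
At $\delta=0$ this is the Triple Momentum Method.

\begin{thm}\label{thm:small}
If $\kappa\ge16$ and $0\le\delta\le\frac1{33}$, the method \eqref{eq:prmm}--\eqref{eq:params} has rate $1-(1-17\delta)/\sqrt\kappa$ at noise level $\delta$.
\end{thm}

\begin{proof}
Take $L=1$, $x_\star=0$, and $f_\star=0$. Note that $\varepsilon\le\frac1{16}$, $m'\le m\le\frac1{16}$, and $\rho\ge\frac34$. Put $\tau:=1-\rho^2$ and $z_k:=(x_k-\rho^2x_{k-1})/\tau$, and define
\begin{align*}
g_k&:=\df(y_k),& a_k&:=g_k-m'y_k,& p_k&:=y_k-g_k,\\
e_k&:=u_k-g_k,& v_k&:=a_k+e_k,& w_k&:=p_k-e_k.
\end{align*}
The algebraic identity of~\cite[Section~2.2]{rmm} holds for \eqref{eq:prmm1} and \eqref{eq:prmm3} with \emph{any} input sequence $u_k$. It states that, for $k\ge1$,
\begin{equation}\label{eq:rmmid}
v_k^\tp(w_k-\rho^2w_{k-1})+\nu\norm{v_k}^2=\Lambda\bigl(\rho^2\norm{z_k}^2-\norm{z_{k+1}}^2\bigr),
\end{equation}
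where
\[
\nu=\frac{(1+\rho)\bigl(1-\kappa'(1-\rho)^2\bigr)}{2\rho},\qquad \Lambda=\frac{m'^2(\kappa'\tau-1)}{2\rho(1-\rho)}.
\]
Our tuning gives $\nu\ge6\varepsilon$ and $\Lambda>0$. We will bound the left side of~\eqref{eq:rmmid} from below.

Let $h_k:=f(y_k)-\frac12\norm{g_k}^2$. The interpolation inequality for $\mathcal F(m,1)$~\cite{taylor} can be written as
\[
h_j\ge h_k+g_k^\tp(p_j-p_k)+\tfrac m{2(1-m)}\norm{p_j-p_k}^2.
\]
Either index may refer to the minimizer, where $h$, $g$, and $p$ vanish. Multiply by $1-m'$ and set $q_k:=(1-m')h_k-\frac{m'}2\norm{p_k}^2$. Since $a_k=(1-m')g_k-m'p_k$ and $m-m'=6\varepsilon m$, we obtain $q_j\ge q_k+a_k^\tp(p_j-p_k)+3\varepsilon m\norm{p_j-p_k}^2$. In particular,
\begin{equation}\label{eq:q}
q_k\ge0,\qquad a_k^\tp p_k\ge q_k+3\varepsilon m\norm{p_k}^2,\qquad a_k^\tp(p_k-p_{k-1})\ge q_k-q_{k-1}.
\end{equation}

The vector $w_k-w_{k-1}$ is the residual of the projection~\eqref{eq:proj}, and $g_k\in I_k$. Therefore $e_k^\tp(w_k-w_{k-1})\ge0$, and \eqref{eq:q} gives
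\begin{equation}\label{eq:chain}
v_k^\tp(w_k-w_{k-1})\ge a_k^\tp(w_k-w_{k-1})\ge q_k-q_{k-1}-a_k^\tp(e_k-e_{k-1}).
\end{equation}
Because $u_k\in I_k$, the error $e_k$ is $g_k$ times a scalar of modulus at most $\varepsilon$. Moreover,
\[
0\le g_k^\tp p_k=\frac{a_k^\tp p_k+m'\norm{p_k}^2}{1-m'}\le\tfrac{16}{15}\bigl(a_k^\tp p_k+m\norm{p_k}^2\bigr).
\]
Using~\eqref{eq:q} and $\varepsilon\le\frac1{16}$, we get $(a_k+e_k)^\tp p_k\ge(1-2\varepsilon)q_k+\varepsilon m\norm{p_k}^2$. Thus
\begin{equation}\label{eq:sector}
v_k^\tp w_k\ge(1-2\varepsilon)q_k+\varepsilon m\norm{p_k}^2-a_k^\tp e_k-\norm{e_k}^2.
\end{equation}

Add $\rho^2$ times \eqref{eq:chain} to $\tau$ times \eqref{eq:sector}. Since $g_k^\tp y_k\ge m\norm{y_k}^2$, we have $\norm{a_k}\le\norm{g_k}$. The error terms in the sum therefore satisfy
\[
-a_k^\tp e_k-\tau\norm{e_k}^2+\rho^2a_k^\tp e_{k-1}\ge-\bigl(\tfrac32\varepsilon+\varepsilon^2\bigr)\norm{g_k}^2-\tfrac\varepsilon2\rho^2\norm{g_{k-1}}^2.
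\]
With $Q_k:=q_k+\frac\varepsilon2\norm{g_k}^2$, the left side of~\eqref{eq:rmmid} is then at least
\begin{equation}\label{eq:margin}
(1-2\varepsilon\tau)Q_k-\rho^2Q_{k-1}+\varepsilon\Bigl[6\norm{v_k}^2+\tau m\norm{p_k}^2-(2+\varepsilon)\norm{g_k}^2\Bigr].
\end{equation}
From $v_k=(1-m')g_k+e_k-m'p_k$ we have $\frac78\norm{g_k}\le\norm{v_k}+m'\norm{p_k}$. Also, $m'^2/(\tau m)=\frac{1-\rho}{1+\rho}\le\frac17$. By the Cauchy--Schwarz inequality,
\[
\tfrac{49}{64}\norm{g_k}^2\le\bigl(\tfrac16+\tfrac17\bigr)\bigl(6\norm{v_k}^2+\tau m\norm{p_k}^2\bigr).
\]
Since $\frac{49}{64}\cdot\frac{42}{13}>2.4$, the bracket in~\eqref{eq:margin} is nonnegative.

Consequently, $V_k:=\Lambda\norm{z_k}^2+Q_{k-1}$ satisfies $V_{k+1}\le\hat\rho^2V_k$ for $k\ge1$, where
\[
\hat\rho^{-2}:=(1-2\varepsilon\tau)\rho^{-2}=(1-2\varepsilon)\rho^{-2}+2\varepsilon.
\]
Convexity of $x\mapsto x^{-2}$ gives $\hat\rho\le(1-2\varepsilon)\rho+2\varepsilon$. Hence
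\[
1-\hat\rho\ge\frac{(1-2\varepsilon)(1-6\varepsilon)}{\sqrt\kappa}\ge\frac{1-8\varepsilon}{\sqrt\kappa}\ge\frac{1-17\delta}{\sqrt\kappa}.
\]
Finally, $V_1/\Lambda$ is at most $\norm{x_0}^2$ times a constant depending only on $\kappa$ and $\delta$, so $z_k$ converges at rate $\hat\rho$. The same holds for $x_k=\rho^2x_{k-1}+\tau z_k$, because $\rho^2<\hat\rho$.
\end{proof}

The two ingredients have separate roles. The projection removes the correlation between the noise and the motion, which is what drives the resonance of Section~\ref{sec:control}. The remaining error is of order $\delta\norm{\df(y_k)}^2$, and the robustness margin $\nu$ of~\cite{rmm} absorbs it, with help from the slightly reduced value $m'$.

\paragraph{The resulting tradeoff.}
Let $\rho_\star(\kappa,\delta)$ be the infimum of the rates of all deterministic methods at collinear noise level $\delta$. Theorems~\ref{thm:main} and~\ref{thm:small}, together with the noise-free lower bound of~\cite{drori}, show that for all $\kappa\ge16$ and $0\le\delta<1$,
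\[
\max\bigl\{\tfrac12,\;1-17\delta\bigr\}\;\le\;\sqrt\kappa\,\bigl(1-\rho_\star(\kappa,\delta)\bigr)\;\le\;1.
\]
For linear time-invariant methods and any fixed $\delta>0$, Theorem~\ref{thm:lower} shows that the corresponding quantity tends to zero polynomially in $\kappa$. We have not determined whether the remaining factor of two can be removed, and our convergence results do not cover errors in the gradient's direction.

\end{document}
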